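# The price of optimality in two frameworks for penalized splines

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothing parameter of a penalized spline is usually chosen by restricted maximum likelihood (REML), which treats the regression function as random, or by a criterion such as Mallows' $C_p$, which treats it as fixed. This article determines how close any estimator can come to being optimal in both frameworks. The setting has Gaussian errors, a regular design, sufficiently many equidistant knots and a fixed finite set of penalty orders. Excess average mean squared error is measured in units of $\sigma^2/n$.

Under the mixed model of order $q$, the smallest uniformly attainable asymptotic excess over the best linear unbiased predictor is $1/(2q)$, and REML attains it. Every estimator that attains it has unbounded worst-case excess over the best penalized spline on a Sobolev ball. If a tolerance $\delta$ is allowed in the mixed model, the smallest possible worst-case excess is $\{(4\bar q-1)/(3\bar q)+o(1)\}\log(1/\delta)$, as first $n\to\infty$ and then $\delta\to0$. Here $\bar q$ is the largest order considered and the smoothness of the ball. The bound is attained by a convex combination of spline fits that needs neither the variance nor the order, and that equals the REML fit with high probability under the mixed model.

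*Keywords:* Aggregation; Efficiency bound; Oracle inequality; Penalty order; Restricted maximum likelihood.

## 1 Introduction

A spline smoother is both a penalized least squares estimator of a fixed function and a predictor of a Gaussian process (Kimeldorf and Wahba, 1970). For low-rank splines the second interpretation is a linear mixed model, see Ruppert et al. (2003). Each interpretation comes with its own rule for choosing the smoothing parameter, and each rule is deficient under the other interpretation. Wahba (1985) showed that the likelihood rule undersmooths sufficiently regular fixed functions, so that even the rate of convergence is lost. Stein (1990) and Kou (2003) showed that rules of cross-validation type are inefficient when the function is random. Krivobokova (2013) studied both rules in both frameworks for penalized splines of any order $q$ and obtained the variance ratio $2(2q+1)/3$ in the stochastic framework.

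These findings raise the question whether one procedure can have the advantages of both. Building on Efron (2001), Kou and Efron (2002) proposed an intermediate criterion, which gives up some efficiency in the stochastic framework (Kou, 2003). Krivobokova (2013) suggested keeping the likelihood rule and choosing $q$ from the data. Serra and Krivobokova (2017) developed this idea and obtained adaptive rates. The strongest general guarantee for fixed functions is due to Bellec and Yang (2020), who improved a bound of Kneip (1994). For known $\sigma^2$, they showed that $Q$-aggregation comes within a constant multiple of $\sigma^2/n$ of the average mean squared error of the best smoothing parameter. None of these works determines whether such a guarantee is compatible with the efficiency of the likelihood rule.

In this article the two requirements are shown to be incompatible, and the trade-off between them is found with its exact leading constant. The results assume Gaussian errors and conditions (A1) and (A2) below. For cubic splines they read as follows.

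- In the mixed model, the average mean squared error of the REML fit asymptotically exceeds that of the best linear unbiased predictor by $\frac14\sigma^2/n$. For $C_p$ the excess is $\frac56\sigma^2/n$. No estimator improves on $\frac14$ uniformly.
- An estimator with excess at most $(\frac14+\delta)\sigma^2/n$ in the mixed model loses at least $\{\frac76+o(1)\}\log(1/\delta)\,\sigma^2/n$ against the best smoothing parameter somewhere in a Sobolev ball. Here $n\to\infty$ and then $\delta\to0$.
- An explicit estimator loses no more than this.

The lower bound covers all estimators, not only splines. Since the price is logarithmic, almost all the efficiency of REML can be kept together with a bounded frequentist excess.

Several ideas are taken from earlier work. Minimizing the maximum risk subject to good performance in a submodel goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). For normal means and parametric models it was studied by Bickel (1983, 1984), where a logarithmic price already appears. See also Brown and Low (1996) and Armstrong et al. (2024). The estimator is a variant of $Q$-aggregation (Rigollet, 2012; Dai et al., 2012; Bellec, 2018), and its frequentist analysis adapts that of Bellec and Yang (2020). The new steps are to identify the least favourable departure from the mixed model, and to show that the resulting local bound is attained globally, over all functions and orders under consideration.

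Section 2 introduces the two frameworks, and Section 3 contains the results. Computation and calibration are discussed in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2 Penalized splines

Let

$$Y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d.}\ \mathcal N(0,\sigma^2),\qquad i=1,\ldots,n, \tag{1}$$

with deterministic $x_i\in[0,1]$. A function is identified with its vector of values at the design points. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

Fix a finite set $\mathcal Q$ of positive integers, the penalty orders, with largest element $\bar q$. It may consist of a single order. Let $\mathcal S$ be the space of splines of fixed degree $p\ge2\bar q-1$ with $k$ simple inner knots. Its dimension is $K=k+p+1$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal S$. It is assumed to have rank $K$, which holds for large $n$ under the conditions below.

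For $q\in\mathcal Q$, the minimizer over $s\in\mathcal S$ of $n^{-1}\|Y-s\|^2+\lambda\int_0^1(s^{(q)})^2$ is $S_{q,\lambda}Y$, where

$$S_{q,\lambda}=\sum_{j=1}^K\frac{\phi_j\phi_j^t}{1+\lambda\kappa_j},\qquad 0=\kappa_1=\cdots=\kappa_q<\kappa_{q+1}\le\cdots\le\kappa_K .$$

The Demmler–Reinsch basis $\{\phi_j\}$ is orthonormal in $\mathbb R^n$ and satisfies $n\int_0^1\phi_i^{(q)}\phi_j^{(q)}=\kappa_j1\{i=j\}$. Both $\phi_j$ and $\kappa_j$ depend on $q$. The value $\lambda=\infty$ gives the polynomial fit of degree $q-1$. The smoothers are indexed by $a=(q,\lambda)$ in the compact set $\mathcal A=\mathcal Q\times[0,\infty]$.

In the *frequentist framework*, $f$ in (1) is fixed. In the *stochastic framework* of order $q$,

$$f=\sum_{j\le q}\beta_j\phi_j+\sum_{j>q}\theta_j\phi_j,\qquad \theta_j\sim\mathcal N\{0,\sigma^2/(\lambda\kappa_j)\}, \tag{2}$$

where $\beta\in\mathbb R^q$ is fixed and the $\theta_j$ are independent of each other and of the errors. This is the usual mixed model for penalized splines, with the random part taken orthogonal to the fixed part. Its best linear unbiased predictor is $S_{q,\lambda}Y$.

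The asymptotic results use the following conditions.

(A1) The design satisfies $\int_0^{x_i}\rho=(2i-1)/(2n)$ for a continuous, strictly positive density $\rho$ on $[0,1]$.

(A2) The knots are equidistant, $k/n\to0$ and $k^{2\bar q+1}/n\to\infty$.

(A3) In model (2), $\lambda=\lambda_n$ satisfies $\lambda_n\to0$ and $\lambda_nk^{2q}\to\infty$.

Condition (A2) includes the growth rates of $k$ used by Krivobokova (2013). Condition (A3) says that the effective degrees of freedom diverge but are small compared with $k$. This is the regime of Claeskens et al. (2009) in which the penalty, rather than the number of knots, controls the fit.

## 3 Optimality in two frameworks

### 3.1 Two selectors and two regrets

Put $\widehat\sigma^2=\|(I-P)Y\|^2/(n-K)$, and define Mallows' criterion for a matrix $S$ by

$$C_p(S)=\|Y-SY\|^2+2\widehat\sigma^2\operatorname{tr}S .$$

The REML estimator $\widehat\lambda_q$ is any measurable global minimizer over $\lambda\in(0,\infty]$ of

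$$(n-q)\log Y^t(I-S_{q,\lambda})Y+\sum_{j>q}\log\{1+1/(\lambda\kappa_j)\}.$$

Each framework has its own oracle. For an arbitrary estimator $\widetilde f$, the frequentist and stochastic regrets are

$$R_F(\widetilde f;f)=\sigma^{-2}\Big\{\mathrm E_f\|\widetilde f-f\|^2-\min_{a\in\mathcal A}\mathrm E_f\|S_aY-f\|^2\Big\},$$

$$R_S(\widetilde f;q,\lambda)=\sigma^{-2}\sup_{\beta}\Big\{\mathrm E_\beta\|\widetilde f-f\|^2-\mathrm E_\beta\|S_{q,\lambda}Y-f\|^2\Big\}.$$

Here $\mathrm E_f$ refers to a fixed $f$ and $\mathrm E_\beta$ to model (2). Both regrets are excess average mean squared errors in units of $\sigma^2/n$. Define

$$\alpha_q=\frac1{2q},\qquad \Delta_q=\frac{4q-1}{6q}.$$

**Theorem 1** *Assume model (2) and (A1)–(A3). The REML fit of order $q$ has $R_S\to\alpha_q$. The fit that minimizes $C_p(S_{q,\lambda})$ over $\lambda\in[0,\infty]$ has $R_S\to\alpha_q+\Delta_q$.*

The ratio of the two limits is $2(2q+1)/3$. Theorem 1 thus expresses the known variance comparison in terms of risk, and it serves as the benchmark for what follows.

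### 3.2 The price of efficiency

Call a sequence of estimators *$\delta$-efficient* if

$$\limsup_{n\to\infty}R_S(\widetilde f_n;q,\lambda_n)\le\alpha_q+\delta$$

for every $q\in\mathcal Q$ and every sequence $\lambda_n$ satisfying (A3). Fix $\sigma,M>0$ and consider the Sobolev ball $\mathcal W=\{f\in W^{\bar q}[0,1]:\int_0^1(f^{(\bar q)})^2\le M^2\}$. The best frequentist guarantee compatible with $\delta$-efficiency is

$$\Psi(\delta)=\inf_{(\widetilde f_n)\ \delta\text{-efficient}}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal W}R_F(\widetilde f_n;f).$$

The next theorem is the main result.

**Theorem 2** *Assume (1), (A1) and (A2). There are no $\delta$-efficient sequences for $\delta<0$. There are $0$-efficient sequences, but $\Psi(0)=\infty$. Moreover,*

$$\lim_{\delta\downarrow0}\frac{\Psi(\delta)}{\log(1/\delta)}=2\Delta_{\bar q}=\frac{4\bar q-1}{3\bar q}.$$

*More precisely, with $\ell=\log(1/\delta)$ and a constant $C$ depending only on $\mathcal Q$, for all small $\delta>0$,*

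$$2\Delta_{\bar q}\,\ell-C\sqrt{\ell\log\ell}\ \le\ \Psi(\delta)\ \le\ 2\Delta_{\bar q}\,\ell+C\sqrt\ell .$$

The leading constant is twice the gap between $C_p$ and REML in Theorem 1. It does not depend on the design density, the knots, the radius of the ball or the number of orders. The lower bound allows the estimator to know $\sigma$, whereas the estimator giving the upper bound does not use it.

The lower bound follows from a local statement, in which efficiency is required only near one sequence of mixed models.

**Theorem 3** *Assume (1), (A1) and (A2). Let $q\in\mathcal Q$ and let $\lambda_n$ satisfy (A3). Let $\widetilde f_n$ be any estimators, possibly depending on $\sigma$, $q$ and $\lambda_n$, such that*

$$\limsup_{n\to\infty} R_S(\widetilde f_n;q,\lambda_n')\le\alpha_q+\delta\quad\text{whenever }\lambda_n'/\lambda_n\to1 .$$

*Then $\delta\ge0$. Let $\mathcal B_n=\{f\in\mathcal S:\int_0^1(f^{(q)})^2\le4\sigma^2K/(n\lambda_n)\}$. If $0<\delta\le1/e$ and $\ell=\log(1/\delta)$, then*

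$$\liminf_{n\to\infty}\sup_{f\in\mathcal B_n}R_F(\widetilde f_n;f)\ \ge\ \Delta_q\Big(\sqrt{2\ell}-\sqrt{2\log\ell}-1\Big)_+^2-8 .$$

*If $\delta=0$, the left side is infinite.*

The proof perturbs the variances in (2) along the part of the $C_p$ estimating equation that is orthogonal to the likelihood score. To first order, this moves the best smoothing parameter and leaves the REML estimator unchanged.

### 3.3 An estimator that attains the bound

Let $\widehat{\mathcal M}=\{(q,\widehat\lambda_q):q\in\mathcal Q\}$ be the set of REML choices. For a probability measure $\pi$ on $\mathcal A$, write $S_\pi=\int S_a\,d\pi(a)$. Given $T\ge4$, put $\nu=T^{-1/2}$ and

$$H(\pi)=\nu\,C_p(S_\pi)+(1-\nu)\int C_p(S_a)\,d\pi(a)+T\widehat\sigma^2\,\pi(\mathcal A\setminus\widehat{\mathcal M}). \tag{3}$$

The *guarded REML estimator* is $\widehat f_T=S_{\widehat\pi}Y$, where $\widehat\pi$ minimizes $H$. A minimizer exists because $H$ is weakly lower semicontinuous on a compact set. The fit is unique because $H(\pi)$ is the sum of $\nu\|Y-S_\pi Y\|^2$ and a linear functional of $\pi$.

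With $\nu=1/2$, known variance and no last term, (3) is the criterion of Bellec and Yang (2020). The last term charges $T\widehat\sigma^2$ for leaving the REML fits. The choice $\nu=T^{-1/2}$ balances the remainders in the next two theorems, so that neither affects the leading constant.

The first result is a finite-sample bound for every function and needs none of (A1)–(A3). It involves the relative bias of $\widehat\sigma^2$, namely $b_f=\|(I-P)f\|^2/\{\sigma^2(n-K)\}$.

**Theorem 4** *Assume (1) and $K\le n/2$. For every $f$ and every $T\ge4$,*

$$R_F(\widehat f_T;f)\le T(1+b_f)+C\sqrt T\,(1+Kb_f^2),$$

*where $C$ depends only on the number of orders.*

For all splines $b_f=0$. Under (A2), $Kb_f^2\to0$ uniformly on $\mathcal W$. It also tends to zero uniformly on Hölder balls of any exponent above $1/4$, by standard spline approximation.

**Theorem 5** *Assume model (2) with any $q\in\mathcal Q$, and (A1)–(A3). For fixed $T\ge4$,*

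$$\limsup_{n\to\infty}\sup_\beta\mathrm P_\beta\big(\widehat f_T\ne S_{q,\widehat\lambda_q}Y\big)\le \mathrm P\big(\Delta_q\chi_1^2\ge T-\sqrt T\big),$$

$$\limsup_{n\to\infty}R_S(\widehat f_T;q,\lambda_n)\le\alpha_q+CT^2\exp\Big(-\frac{T-\sqrt T}{2\Delta_q}\Big),$$

*where $C$ depends only on $\mathcal Q$. If $T=T_n\to\infty$ at any rate, the probability tends to zero and $R_S\to\alpha_q$.*

In particular, let $T_n\to\infty$ arbitrarily slowly. In the stochastic framework, $\widehat f_{T_n}$ then equals the REML fit of the true order with probability tending to one, and it is fully efficient. Uniformly on $\mathcal W$, its average mean squared error exceeds that of the best order and smoothing parameter by at most $\{1+o(1)\}T_n\sigma^2/n$. By Theorem 2, $T_n$ cannot be replaced by a constant for any fully efficient estimator.

## 4 Practical issues

Often no optimization over measures is needed. By (6) in the Appendix, $\widehat f_T$ is the REML fit $S_{\widehat a}Y$, $\widehat a\in\widehat{\mathcal M}$, whenever

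$$C_p(S_{\widehat a})+\nu\|(S_a-S_{\widehat a})Y\|^2\le C_p(S_a)+T\widehat\sigma^2\,1\{a\notin\widehat{\mathcal M}\}\quad\text{for all }a\in\mathcal A. \tag{4}$$

Checking (4) requires one scan over $\lambda$ for each order. If it fails for all REML fits, (3) has to be minimized. On a grid containing $\widehat{\mathcal M}$ this is a convex quadratic program.

Condition (4) is a specification check in the spirit of Hausman (1978). Lemmas 3 and 4 below imply that, under (2) and (A1)–(A3),

$$\sigma^{-2}\Big\{C_p(S_{q,\widehat\lambda_q})-\min_\lambda C_p(S_{q,\lambda})\Big\}\xrightarrow{\mathcal D}\Delta_q\chi^2_1 .$$

A threshold $T$ is therefore exceeded with probability about $e^{-T/(2\Delta_q)}$, which explains the constant in Theorem 2. For $q=2$, the limiting probability of leaving the REML fit is below $0.07$ when $T=4$ and below $0.002$ when $T=9$. These are asymptotic values. The constants $C$ have not been optimized, and no numerical study is reported here.

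## 5 Conclusion

Under Gaussian errors and (A1)–(A2), the conflict between the two frameworks cannot be removed by a better criterion. No estimator is fully efficient in the mixed model and has bounded regret on a Sobolev ball. The conflict is nevertheless mild. An efficiency tolerance $\delta$ costs $2\Delta_{\bar q}\log(1/\delta)$ to leading order, and a guarded version of REML pays exactly this price while also choosing among finitely many penalty orders. The value of $\Psi(\delta)$ at a fixed $\delta$ is not determined here. Non-Gaussian errors and a growing set of orders are also left open.

## Appendix. Technical details

### A.1 Preliminaries

By scaling, take $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line, and $\|Z\|_m=(\mathrm E|Z|^m)^{1/m}$ for a random variable $Z$. Three classical facts are used.

- A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_m\le(m-1)\|Z\|_2$ for $m\ge2$ (Janson, 1997, Ch. 5).
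- The min–max values $\mu_j$ of $\int(g^{(q)})^2/\int g^2\rho$ on $W^q[0,1]$ are positive for $j>q$ and satisfy $\mu_j\sim(c_qj)^{2q}$ for some $c_q>0$ (Birman and Solomjak, 1980).
- Splines of fixed degree at least $q-1$ on $k$ equidistant knots approximate $g\in W^q[0,1]$ within $Ck^{-q}\|g^{(q)}\|_{L_2}$ in $L_2$, and within $Ck^{1/2-q}\|g^{(q)}\|_{L_2}$ uniformly (Schumaker, 2007, Ch. 6).

**Lemma 1** *Assume (A1) and (A2), and let $q\in\mathcal Q$. For large $n$, $cj^{2q}\le\kappa_j\le Cj^{2q}$ for $q<j\le K$. If $j\to\infty$ and $j/k\to0$, then $\kappa_j\sim(c_qj)^{2q}$.*

**Proof of Lemma 1**

The empirical distribution function of the design is within $1/(2n)$ of its limit. Integration by parts and Markov's inequality on each knot interval give, for $s\in\mathcal S$,

$$\Big|n^{-1}\|s\|^2-\int s^2\rho\Big|\le n^{-1}\int|ss'|\le C\frac kn\int s^2\rho .$$

Hence $\kappa_j=\{1+O(k/n)\}\kappa_j'$, where $\kappa_j'$ are the min–max values of $\int(s^{(q)})^2/\int s^2\rho$ on $\mathcal S$. The min–max principle and Markov's inequality give $\mu_j\le\kappa_j'\le Ck^{2q}$.

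For $g\in W^q[0,1]$, define $Jg\in\mathcal S$ by two conditions. The derivative $(Jg)^{(q)}$ is the $L_2$ projection of $g^{(q)}$ onto the splines of degree $p-q$, and $e=g-Jg$ is $L_2$-orthogonal to polynomials of degree below $q$. Taylor's formula gives

$$\|e\|_{L_2}^2=\int e^{(q)}\psi,\qquad \psi(t)=\int_0^1e(x)\frac{(x-t)_+^{q-1}}{(q-1)!}\,dx .$$

Now $|\psi^{(q)}|=|e|$, and $e^{(q)}$ is orthogonal to the splines of degree $p-q\ge q-1$. Subtracting a spline approximation of $\psi$ yields $\|e\|_{L_2}\le Ck^{-q}\|g^{(q)}\|_{L_2}$.

Apply the linear map $J$ to the span of the first $j$ eigenfunctions. It does not increase the penalty, so $\kappa_j'\le\mu_j(1-Ck^{-q}\mu_j^{1/2})^{-2}$ whenever the bracket is positive. This proves the asymptotic equivalence, and the upper bound for $j\le ck$. For larger $j$ use $\kappa_j'\le Ck^{2q}$. □

Given $q$ and $\lambda=\lambda_n$ satisfying (A3), write $\alpha=\alpha_q$, $\Delta=\Delta_q$ and

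$$N=\lambda^{-1/(2q)},\qquad s_j=(1+\lambda\kappa_j)^{-1},\qquad r_j=1-s_j,\qquad I_2=\sum s_j^2r_j .$$

Unmarked sums run over $q<j\le K$. Note that $N\to\infty$ and $N=o(k)$. Lemma 1 and dominated convergence give, for integers $l\ge1$, $l'\ge0$ and the beta function $\mathrm B$,

$$N^{-1}\sum s_j^lr_j^{l'}\to\frac{\alpha}{c_q}\,\mathrm B(l-\alpha,l'+\alpha),\qquad \sum\log(1/r_j)\le CN .$$

In particular,

$$\frac{2I_2}{\sum s_j^2}\to\alpha,\qquad \frac{2\sum s_j^2r_j^2}{I_2}\to\frac{2(1+\alpha)}3=\alpha+\Delta . \tag{5}$$

Finally, write $H(a)$ for the value of (3) at the point mass at $a$. Moving a fraction $t$ of $\pi$ to $a$ gives the value

$$(1-t)H(\pi)+tH(a)-\nu t(1-t)\|(S_\pi-S_a)Y\|^2 .$$

The function $H$ is convex and its directional derivative is linear in the direction. Therefore $\widehat\pi$ is a minimizer if and only if

$$H(\widehat\pi)+\nu\|(S_{\widehat\pi}-S_a)Y\|^2\le H(a)\quad\text{for all }a\in\mathcal A. \tag{6}$$

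With $\mathcal V(\pi)=\int\|(S_a-S_\pi)Y\|^2d\pi(a)$, one also has $\int C_p(S_a)\,d\pi(a)=C_p(S_\pi)+\mathcal V(\pi)$.

### A.2 Proofs

The next lemma is a moment version, with an arbitrary margin $\gamma$, of the chaining bounds for ordered smoothers in Kneip (1994) and Bellec and Yang (2020).

**Lemma 2** *Assume (1) with fixed $f$, and fix $a_*\in\mathcal A$. Put $D_a=S_a-S_{a_*}$ and*

$$d_a^2=\|D_af\|^2+\|D_a\|_F^2,\qquad X_a=\epsilon^tD_aY-\operatorname{tr}D_a,\qquad W_a=\|D_aY\|^2-d_a^2 .$$

*For $0<\gamma\le1$ and $m\ge2$, the nonnegative variable $Z(\gamma)=\sup_a(|X_a|+|W_a|-\gamma d_a^2)$ satisfies $\|Z(\gamma)\|_m\le Cm^2/\gamma$. The constant depends only on the number of orders.*

**Proof of Lemma 2**

It suffices to treat one order $q$, so index by $\lambda$. Let $\lambda^\circ$ minimize $d_\lambda$. Write $D_\lambda=A_\lambda+B$ with $A_\lambda=S_{q,\lambda}-S_{q,\lambda^\circ}$ and $B=D_{\lambda^\circ}$. These matrices have operator norm at most one. Define

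$$V(\lambda)=d_{\lambda^\circ}^2+\|A_\lambda\|_F^2+\|A_\lambda f\|^2+\|A_\lambda Bf\|^2 .$$

The triangle inequality and $d_{\lambda^\circ}\le d_\lambda$ give $V(\lambda)\le6d_\lambda^2$.

Restrict attention to one side of $\lambda^\circ$. There the $A_\lambda$ share an eigenbasis, and each eigenvalue keeps its sign and grows in modulus away from $\lambda^\circ$. Thus $V$ is continuous and monotone, and $E=A_\lambda-A_{\lambda'}$ satisfies

$$\|E\|_F^2+\|Ef\|^2+\|EBf\|^2\le|V(\lambda)-V(\lambda')| .$$

Now

$$X_\lambda=\epsilon^tD_\lambda f+\epsilon^tD_\lambda\epsilon-\operatorname{tr}D_\lambda,\qquad W_\lambda=2\epsilon^tD_\lambda^2f+\epsilon^tD_\lambda^2\epsilon-\operatorname{tr}D_\lambda^2,$$

and $D_\lambda^2-D_{\lambda'}^2=(A_\lambda+A_{\lambda'})E+EB+BE$. Computing variances and using the Gaussian moment inequality shows that either process $\xi\in\{X,W\}$ satisfies

$$\|\xi_\lambda-\xi_{\lambda'}\|_m\le Cm|V(\lambda)-V(\lambda')|^{1/2},\qquad\|\xi_{\lambda^\circ}\|_m\le CmV(\lambda^\circ)^{1/2}.$$

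Let $\xi^*(v)=\sup\{|\xi_\lambda|:V(\lambda)\le v\}$, with $\sup\emptyset=0$. Chaining along dyadic values of $V$ gives

$$\|\xi^*(v)\|_{3m}\le Cm\sqrt v\sum_{i\ge0}2^{i/(3m)-i/2}\le Cm\sqrt v .$$

Put $v_i=2^im^2/\gamma^2$. Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$,

$$\sup_\lambda\{|\xi_\lambda|-\gamma V(\lambda)/12\}\le\xi^*(v_0)+\sum_{i\ge1}\frac{\xi^*(v_i)^3}{(\gamma v_{i-1}/12)^2}.$$

The term with index $i\ge0$ has $m$-norm at most $C2^{-i/2}m^2/\gamma$. Sum over $i$, the two processes, the two sides and the orders. □

Since $D_a$ has rank at most $K$, one has $|\operatorname{tr}D_a|\le\sqrt K\,d_a$. Hence

$$2|\widehat\sigma^2-1|\,|\operatorname{tr}D_a|\le\gamma d_a^2/2+2K(\widehat\sigma^2-1)^2/\gamma .$$

It follows that, for all $a$ simultaneously,

$$2|\epsilon^tD_aY-\widehat\sigma^2\operatorname{tr}D_a|\le\gamma\|D_aY\|^2+Z'(\gamma),\qquad Z'(\gamma)=2Z(\gamma/4)+\frac{2K(\widehat\sigma^2-1)^2}\gamma . \tag{7}$$

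**Proof of Theorem 4**

Let $a_*$ minimize the risk. Since $\nu\le1/2$,

$$(1-\nu)\mathcal V(\widehat\pi)+\nu\|(S_{\widehat\pi}-S_{a_*})Y\|^2\ge\nu\int\|D_aY\|^2d\widehat\pi(a).$$

Therefore (6) at $a_*$ gives

$$C_p(S_{\widehat\pi})-C_p(S_{a_*})\le T\widehat\sigma^2-\nu\int\|D_aY\|^2d\widehat\pi(a).$$

The left side equals

$$\|\widehat f_T-f\|^2-\|S_{a_*}Y-f\|^2-2\int(\epsilon^tD_aY-\widehat\sigma^2\operatorname{tr}D_a)\,d\widehat\pi(a).$$

By (7), the difference of the two losses is at most $T\widehat\sigma^2+Z'(\nu)$. Finally, $\mathrm E\widehat\sigma^2=1+b_f$ and

$$K\,\mathrm E(\widehat\sigma^2-1)^2=Kb_f^2+\frac{K(2+4b_f)}{n-K}\le4+3Kb_f^2 .$$

Take expectations and apply Lemma 2. □

The next two lemmas concern model (2) under (A1)–(A3). All their bounds are uniform in $\beta$. Let $S_0=S_{q,\lambda}$ be the true smoother and put $D_a=S_a-S_0$. Let $\Pi$ be the projection onto polynomials of degree below $q$. With $y_j=\phi_j^tY$, the variables $\chi_j=r_jy_j^2$, $j>q$, are independent $\chi_1^2$. Put $w_j=\chi_j-1$.

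Since $\mathrm E(f\mid Y)=S_0Y-\Pi\epsilon$, every estimator of finite risk satisfies

$$\mathrm E\|\widetilde f-f\|^2-\mathrm E\|S_0Y-f\|^2=\mathrm E\big\{\|\widetilde f-S_0Y\|^2+2(\widetilde f-S_0Y)^t\Pi\epsilon\big\}. \tag{8}$$

Index the smoothers $S_{q,\lambda'}$ of the true order by $\tau=\lambda/\lambda'-1\in[-1,\infty]$. Then

$$D_\tau=\sum\frac{\tau s_jr_j}{1+\tau s_j}\,\phi_j\phi_j^t . \tag{9}$$

Define

$$\xi_C=I_2^{-1/2}\sum s_jr_jw_j,\qquad \xi_R=I_2^{1/2}\,\frac{\sum s_jw_j}{\sum s_j^2}.$$

Here $\operatorname{cov}(\xi_C,\xi_R)=\operatorname{var}(\xi_R)$, and all weights are $O(N^{-1/2})$. By (5) and Lyapunov's theorem,

$$(\xi_R,\ \xi_C-\xi_R)\xrightarrow{\mathcal D}\mathcal N\{0,\operatorname{diag}(\alpha,\Delta)\}. \tag{10}$$

**Lemma 3** *Under (2) and (A1)–(A3), the following hold for large $n$.*

*(i) There is a variable $Z_1$, with $\|Z_1\|_m\le Cm^2$ for all $m\ge2$ and $C$ depending only on $\mathcal Q$, such that for all $a$*

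$$\big|C_p(S_a)-C_p(S_0)-\|D_aY\|^2\big|\le\tfrac14\|D_aY\|^2+Z_1 .$$

*(ii) Uniformly in $\tau$, $\|D_\tau Y\|^2\ge cN\min(\tau^2,1)-O_P(1)$. Uniformly over all $a$ of order different from $q$, $\|D_aY\|^2\ge cN-O_P(1)$.*

*(iii) There is a random vector $e$ with $\|e\|\to1$ in probability such that, for $\tau=hI_2^{-1/2}$ and uniformly for bounded $h$,*

$$\|D_\tau Y-he\|=o_P(1),\qquad C_p(S_0+D_\tau)-C_p(S_0)=h^2-2h\xi_C+o_P(1).$$

**Proof of Lemma 3**

(i) Apply Lemma 2 and (7) conditionally on $f$, with $S_{a_*}=S_0$ and $\gamma=1/8$. Since $(n-K)\widehat\sigma^2\sim\chi^2_{n-K}$, one has $\|Z'(1/8)\|_m\le Cm^2$. Now take conditional expectations given $Y$ in (7), and use $\mathrm E(\epsilon\mid Y)=(I-S_0)Y+\Pi\epsilon$. This gives

$$2|Y^t(I-S_0)D_aY-\widehat\sigma^2\operatorname{tr}D_a|\le\tfrac18\|D_aY\|^2+2\|\Pi\epsilon\|\,\|D_aY\|+\mathrm E\{Z'(1/8)\mid Y\}.$$

By continuity, this holds almost surely for all $a$ at once. The left side is the quantity to be bounded. Take $Z_1=\mathrm E\{Z'(1/8)\mid Y\}+8\|\Pi\epsilon\|^2$.

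(ii) Lemma 2 gives $\|D_aY\|^2\ge\|D_a\|_F^2/2-Z(1/2)$. By (9),

$$\|D_\tau\|_F^2\ge\tfrac14\min(\tau^2,1)\sum s_j^2r_j^2\ge cN\min(\tau^2,1).$$

Now let $a_n=(q',\lambda_n')$ with $q'\ne q$. Pass to a subsequence along which $\lambda_n'N^{2q'}\to\mu\in[0,\infty]$. By the Hoffman–Wielandt inequality, $\|D_{a_n}\|_F^2$ is at least the sum of squared differences between the ordered eigenvalues of the two smoothers. Lemma 1 and Fatou's lemma yield

$$\liminf N^{-1}\|D_{a_n}\|_F^2\ge\int_0^\infty\Big\{\frac1{1+\mu(c_{q'}x)^{2q'}}-\frac1{1+(c_qx)^{2q}}\Big\}^2dx>0 .$$

Since the sequence was arbitrary, the uniform bound follows.

(iii) The eigenvalues in (9) are $\tau s_jr_j-\tau^2s_j^2r_j+O(|\tau|^3s_jr_j)$. The first claim follows with $e=I_2^{-1/2}\sum s_jr_jy_j\phi_j$. Moreover,

$$C_p(S_0+D_\tau)-C_p(S_0)=\|D_\tau Y\|^2-2\sum\frac{\tau s_jr_jw_j}{1+\tau s_j}+2(\widehat\sigma^2-1)\operatorname{tr}D_\tau .$$

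The sum is $h\xi_C+O_P(N^{-1/2})$, because $\sum s_j^2r_jw_j=O_P(\sqrt N)$ and $\sum s_jr_j|w_j|=O_P(N)$. The last term is $O_P\{(N/n)^{1/2}\}$. □

Let $\widehat\tau=\lambda/\widehat\lambda_q-1$, $S_R=S_{q,\widehat\lambda_q}$ and $D_R=S_R-S_0$. The asymptotic normality of $\widehat\tau$ is in Krivobokova (2013). The next lemma adds control of the global minimizer and of moments.

**Lemma 4** *Under (2) and (A1)–(A3), $I_2^{1/2}\,\widehat\tau=\xi_R+o_P(1)$, and every moment of $\|D_RY\|^2$ is bounded as $n\to\infty$.*

**Proof of Lemma 4**

Up to a constant, the REML criterion is

$$L(\tau)=(n-q)\log v(\tau)+\sum\log(1+\tau s_j),\qquad v(\tau)=\frac1{n-q}\Big\{\|(I-P)Y\|^2+\sum\frac{\chi_j}{1+\tau s_j}\Big\}.$$

Fix a small $\tau_0\in(0,1/2)$ and then a sufficiently small $\eta>0$. Put

$$\Gamma=\max_{q<J\le K}\Big\{\Big|\sum_{q<j\le J}w_j\Big|-\eta(J-q)\Big\}_+ .$$

Chi-squared tail bounds and a union bound show that all moments of $\Gamma$ are bounded. For nonincreasing weights $\omega_j\ge0$, summation by parts gives

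$$\Big|\sum\omega_jw_j\Big|\le\eta\sum\omega_j+\omega_{q+1}\Gamma . \tag{11}$$

Let $\Omega_1=\{|v(0)-1|\le\eta,\ |v(\infty)-1|\le\eta\}$ and $\Omega=\Omega_1\cap\{\Gamma\le\sqrt N\}$. For large $n$, $\mathrm P(\Omega_1^c)\le e^{-cn}$. Also $\mathrm P(\Omega^c)=O(N^{-m})$ for every $m$.

*The range $\tau\ge\tau_0$.* Put

$$u_j=\frac{\tau s_j}{1+\tau s_j}=\frac{\tau}{1+\tau}\cdot\frac1{1+\lambda'\kappa_j}.$$

By Lemma 1, $\sum u_j$ and $\sum u_j^2$ are both of exact order $\min\{K,(\lambda')^{-1/(2q)}\}\ge N$, with constants independent of $\tau$ and $\eta$. Use $v(\tau)\ge v(\infty)$, $-\log(1-u)\ge u+u^2/2$ and (11). On $\Omega_1$ this gives

$$L(\tau)-L(0)\ge\sum(u_j+u_j^2/2)-\frac{\sum u_j\chi_j}{1-\eta}\ge c\sum u_j-2\Gamma .$$

Thus, on $\Omega_1$, the event $\widehat\tau\ge\tau_0$ forces

$$cN\le\sum u_j(\widehat\tau)\le C\Gamma . \tag{12}$$

This is impossible on $\Omega$ for large $n$.

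*The range $-1\le\tau\le-\tau_0$.* Put $t_j=|\tau|s_j$ and $\omega_j=-\log(1-t_j)+t_j^2/2$. Then $\omega_j\le t_j/(1-t_j)$, so $(n-q)\{v(\tau)-v(0)\}\ge\sum\omega_j\chi_j$. The weights are nonincreasing, with $\omega_{q+1}\le C\log N$ and $\sum\omega_j\le CN$. On $\Omega$, (11) and $N=o(n)$ give, for large $n$,

$$(n-q)\log\{v(\tau)/v(0)\}\ge\sum\omega_j-C\eta N .$$

Hence $L(\tau)-L(0)\ge\tau_0^2\sum s_j^2/2-C\eta N>0$.

*The local range.* On $\Omega$ it follows that $|\widehat\tau|<\tau_0$ and $L'(\widehat\tau)=0$, that is,

$$v(\widehat\tau)\sum\frac{s_j}{1+\widehat\tau s_j}=\sum\frac{\chi_js_j}{(1+\widehat\tau s_j)^2}.$$

Here $v(\widehat\tau)=v(0)+O(|\widehat\tau|N/n)$. Expanding both sums and using (11) gives

$$\widehat\tau\sum s_j^2\,\{1+O(|\widehat\tau|+\eta+N/n)\}=\sum s_jw_j-\{v(0)-1\}\sum s_j .$$

The implied constant does not depend on $\tau_0$ or $\eta$. These can therefore be chosen to make the factor in braces at least $1/2$. It follows that $\sqrt N\,\widehat\tau\,1_\Omega$ has bounded moments. The last term on the right is $O_P(N/\sqrt n)=o_P(\sqrt N)$, and $\eta$ can be taken arbitrarily small. This proves the expansion.

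*Moments.* Use (9) in each of the following cases.

- On $\Omega$, $\|D_RY\|^2\le CN\widehat\tau^2$.
- On $\Omega^c\cap\{\widehat\tau<\tau_0\}$, it is at most $\sum s_j^2\chi_j/r_j$. The $m$-norm of this sum is $O(N^{2q})$, while $\mathrm P(\Omega^c)$ decays faster than every power of $N$.
- If $\widehat\tau\ge\tau_0$, it is at most $\sum u_j(\widehat\tau)\chi_j$. On $\Omega_1$ this is at most $C\Gamma$ by (11) and (12). On $\Omega_1^c$, which has probability at most $e^{-cn}$, it is at most $\sum\chi_j$.

Hölder's inequality completes the proof. □

**Proof of Theorem 1**

For smoothers of order $q$, the cross term in (8) vanishes. Lemmas 3(iii) and 4 give $\|D_RY\|^2=\xi_R^2+o_P(1)$ with bounded moments. By (10), $\|D_RY\|^2$ converges to $\alpha\chi_1^2$ in distribution and in all moments.

For the $C_p$ minimizer $\widetilde\tau$, Lemma 3(i) gives $\|D_{\widetilde\tau}Y\|^2\le4Z_1/3$. Part (ii) then shows that $I_2^{1/2}\widetilde\tau$ is tight, and part (iii) shows that it equals $\xi_C+o_P(1)$. Uniform integrability and (10) give the limit $\alpha+\Delta$. □

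**Proof of Theorem 5**

Put $U_a=C_p(S_a)-C_p(S_R)-\nu\|(S_a-S_R)Y\|^2$. Let $\mathcal E$ be the event that $U_a\ge-T\widehat\sigma^2$ for all $a$ of order $q$, and $U_a\ge0$ for all other $a$. By (6), $\widehat f_T=S_RY$ on $\mathcal E$.

Use Lemma 3(i), $\nu\le1/2$ and $\|(S_a-S_R)Y\|^2\le\frac54\|D_aY\|^2+5\|D_RY\|^2$. Uniformly in $a$ and $\nu$, these give

$$U_a\ge\tfrac18\|D_aY\|^2-O_P(1).$$

By Lemma 3(ii), $U_a\ge0$ for all other orders and for all $\tau=hI_2^{-1/2}$ with $|h|>h_0$. The exceptional probability vanishes as $n\to\infty$ and then $h_0\to\infty$. For $|h|\le h_0$, Lemmas 3(iii) and 4 give, uniformly,

$$U_a=(1-\nu)(h-\xi_R)^2-2(h-\xi_R)(\xi_C-\xi_R)+o_P(1)\ge-\frac{(\xi_C-\xi_R)^2}{1-\nu}+o_P(1).$$

Since $\widehat\sigma^2\to1$ in probability, (10) yields

$$\limsup\mathrm P(\mathcal E^c)\le\mathrm P\{\Delta\chi_1^2\ge(1-\nu)T\}\le p_T:=\exp\{-(T-\sqrt T)/(2\Delta)\}.$$

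The same bounds give $\mathrm P(\mathcal E^c)\to0$ if $T_n\to\infty$.

It remains to control the loss on $\mathcal E^c$. By Lemma 3(i) and $\mathcal V(\widehat\pi)\le\int\|D_aY\|^2d\widehat\pi$,

$$H(\widehat\pi)\ge\int C_p(S_a)\,d\widehat\pi-\nu\mathcal V(\widehat\pi)\ge C_p(S_0)+\tfrac14\int\|D_aY\|^2d\widehat\pi-Z_1 .$$

On the other hand, $H(\widehat\pi)\le C_p(S_R)\le C_p(S_0)+\frac54\|D_RY\|^2+Z_1$. Jensen's inequality now gives, for every $T\ge4$,

$$\|\widehat f_T-S_0Y\|^2\le5\|D_RY\|^2+8Z_1 .$$

By (8), the excess risk of $\widehat f_T$ differs from $\mathrm E\|D_RY\|^2$ by at most $\mathrm E(Z_21_{\mathcal E^c})$, where

$$Z_2=11\|D_RY\|^2+16Z_1+\|\Pi\epsilon\|^2 .$$

The moment convergence in the proof of Theorem 1 gives $\limsup\|Z_2\|_m\le Cm^2$, with $C$ depending only on $\mathcal Q$. For fixed $T$, Hölder's inequality with $m=T$ gives

$$\limsup\mathrm E(Z_21_{\mathcal E^c})\le CT^2p_T^{1-1/T}\le CeT^2p_T,$$

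since $\Delta\ge1/2$. If $T_n\to\infty$, take $m=2$. □

**Proof of Theorem 3**

*Step 1: a two-parameter family of priors.* Put $\bar r=I_2/\sum s_j^2$ and

$$g_{1j}=\frac{\sqrt2\,s_j}{(\sum s_i^2)^{1/2}},\qquad g_{2j}=\frac{\sqrt2\,s_j(r_j-\bar r)}{\{\sum s_i^2(r_i-\bar r)^2\}^{1/2}} .$$

By (5), $\sum s_i^2(r_i-\bar r)^2\sim\Delta I_2/2$. Hence $|g_{1j}|+|g_{2j}|\le Cs_j/\sqrt N$. Also $\sum g_{1j}^2=\sum g_{2j}^2=2$ and $\sum g_{1j}g_{2j}=0$. The limits in Section A.1 further give, for some $\Upsilon\le2$,

$$\sum r_jg_{1j}^2\to\alpha,\qquad\sum r_jg_{1j}g_{2j}\to\sqrt{\alpha\Delta},\qquad\sum r_jg_{2j}^2\to\Upsilon . \tag{13}$$

Fix $(u,v)\in\mathbb R^2$ and put $g_j=ug_{1j}+vg_{2j}$. For large $n$, $|g_j|\le s_j/2$. Under $\mathrm P_{u,v}$, let $f\in\mathcal S$ have independent centred normal coordinates in the basis $\{\phi_j\}$. Their variances are $n$ for $j\le q$ and $(s_j+g_j)/r_j$ for $j>q$. Then $y_j\sim\mathcal N\{0,(1+g_j)/r_j\}$ for $j>q$.

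The law $\mathrm P_{u,0}$ is a mixture over $\beta$ of model (2), with parameter $\lambda(u)=\lambda/\{1+u(2/\sum s_j^2)^{1/2}\}$. Note that $\lambda(u)/\lambda\to1$.

Let $\bar f_{u,v}$ be the posterior mean and put $G_i=\sum r_jy_jg_{ij}\phi_j$ for $i=1,2$. Then

$$\bar f_{u,v}-S_0Y=\sum\frac{r_jy_jg_j}{1+g_j}\phi_j-\frac{\Pi Y}{n+1}=uG_1+vG_2+o(1), \tag{14}$$

where the remainder tends to zero in mean square under $\mathrm P_{u,v}$. The Gram matrix of $G_1,G_2$ converges, in probability and in mean, to the matrix given by (13).

Since $\mathrm E_{u,0}\|S_{q,\lambda(u)}Y-\bar f_{u,0}\|^2=q/(n+1)$, the hypothesis implies

$$\limsup\mathrm E_{u,0}\|\widetilde f_n-\bar f_{u,0}\|^2\le\alpha+\delta\quad\text{for every }u. \tag{15}$$

*Step 2: the limit experiment.* Orthonormalize $G_1,G_2$ in this order. Let $\zeta_n\in\mathbb R^2$ be the coordinates of $\widetilde f_n-S_0Y$ along the resulting vectors. The coordinates of $G_1,G_2$ converge in probability to constant vectors $z_1,z_2$ with

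$$|z_1|^2=\alpha,\qquad z_1^tz_2=\sqrt{\alpha\Delta},\qquad |z_2|^2=\Upsilon .$$

By (14), under $\mathrm P_{u,v}$,

$$\|\widetilde f_n-\bar f_{u,v}\|\ge|\zeta_n-uz_1-vz_2|-o_P(1). \tag{16}$$

In particular, $\zeta_n$ is tight under $\mathrm P_{0,0}$ by (15).

Let $U_n=\frac12\sum g_{1j}w_j$ and $V_n=\frac12\sum g_{2j}w_j$. Under $\mathrm P_{0,0}$, these converge to independent standard normal variables. The log-likelihood ratio of $\mathrm P_{u,v}$ to $\mathrm P_{0,0}$, based on $Y$, is

$$\frac12\sum\Big\{\frac{\chi_jg_j}{1+g_j}-\log(1+g_j)\Big\}=uU_n+vV_n-\frac{u^2+v^2}2+o_P(1).$$

Put $F_n=\sup_{f\in\mathcal B_n}R_F(\widetilde f_n;f)$ and $F=\liminf F_n$. Pass to a subsequence along which $F_n\to F$ and $(\zeta_n,U_n,V_n)$ converges in law under $\mathrm P_{0,0}$ to some $(\zeta,U,V)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the same subsequence converges under every $\mathrm P_{u,v}$. The limit law has density $\exp\{uU+vV-(u^2+v^2)/2\}$ with respect to the null limit. Denote its expectation by $\mathrm E^*_{u,v}$. From (15), (16) and the portmanteau theorem,

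$$\mathrm E^*_{u,0}|\zeta-uz_1|^2\le\alpha+\delta\quad\text{for every }u. \tag{17}$$

*Step 3: the frequentist regret.* It is shown next that

$$F\ge\mathrm E^*_{u,v}|\zeta-uz_1-vz_2|^2-v^2(\Upsilon-\Delta)\quad\text{for all }u,v. \tag{18}$$

Assume $F<\infty$, since otherwise there is nothing to prove. Compare with the nonrandom smoother $S'=S_{q,\lambda(u')}$, where $u'=u+v\sqrt{\Delta/\alpha}$. By (9), $S'Y-S_0Y=u'G_1+o(1)$ in mean square. Hence, by (13) and (14),

$$\mathrm E_{u,v}\big(\|S'Y-f\|^2-\|\bar f_{u,v}-f\|^2\big)=\mathrm E_{u,v}\|S'Y-\bar f_{u,v}\|^2\to v^2(\Upsilon-\Delta). \tag{19}$$

Let $\mathcal G=\{f\in\mathcal B_n\}$. Under $\mathrm P_{u,v}$, the variable $n\lambda\int(f^{(q)})^2$ is stochastically bounded by $\frac32\chi_K^2$, so $\mathrm P_{u,v}(\mathcal G^c)\le e^{-cK}$. Both losses in (19) have second moments of order $O(K^2)$. The limit of their expected difference is therefore unchanged if $1_{\mathcal G}$ is inserted.

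By the definition of $F_n$,

$$F_n\mathrm P_{u,v}(\mathcal G)\ge\mathrm E_{u,v}\big\{1_{\mathcal G}\big(\|\widetilde f_n-f\|^2-\|S'Y-f\|^2\big)\big\}.$$

Put $x=\|\widetilde f_n-\bar f_{u,v}\|$ and $p_Y=\mathrm P_{u,v}(\mathcal G\mid Y)$. The posterior covariance of $f$ is at most the identity. The Cauchy–Schwarz inequality for the conditional covariance of $1_{\mathcal G}$ and $(\widetilde f_n-\bar f_{u,v})^tf$ gives

$$\begin{aligned}\mathrm E_{u,v}\big\{1_{\mathcal G}\big(\|\widetilde f_n-f\|^2-\|\bar f_{u,v}-f\|^2\big)\mid Y\big\}&\ge p_Yx^2-2x\sqrt{p_Y(1-p_Y)}\\&=\big(x\sqrt{p_Y}-\sqrt{1-p_Y}\big)^2-(1-p_Y).\end{aligned}$$

Since $\mathrm E_{u,v}(1-p_Y)\to0$, inequality (18) follows from (16), (19) and the portmanteau theorem.

*Step 4: the limit problem.* Average over $u\sim\mathcal N(0,L)$ and denote the resulting expectation by $\mathrm E_v$. Put $\mu=L/(L+1)$. For every $v$, the conditional law of $u$ given $(\zeta,U,V)$ is $\mathcal N(\mu U,\mu)$. With $\Xi=\zeta-\mu Uz_1$, inequality (17) gives

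$$\alpha\mu+\mathrm E_0|\Xi|^2\le\alpha+\delta .$$

Letting $L\to\infty$ proves $\delta\ge0$.

Now let $0<\delta\le1/e$, and choose $L$ so large that $\mathrm E_0|\Xi|^2\le2\delta$. For $v\ge0$, (18) gives

$$F\ge\mathrm E_v|\Xi-vz_2|^2-v^2(\Upsilon-\Delta)\ge\Delta v^2+\mathrm E_v\big(|\Xi|^2-2v\sqrt\Upsilon\,|\Xi|\big).$$

Under $\mathrm E_v$, the variable $Z=V-v$ is standard normal. Also $\mathrm E_0|\Xi|^2=\mathrm E_v(\Lambda|\Xi|^2)$, where $\Lambda=\exp(-vZ-v^2/2)$. Add and subtract $\mathrm E_0|\Xi|^2/\delta\le2$, and minimize pointwise over $|\Xi|$. Since $\Upsilon\le2$,

$$F\ge\Delta v^2-2-2v^2\,\mathrm E_v\frac1{1+\Lambda/\delta}.$$

Let $t=1+\sqrt{2\log\ell}$. If $t\ge\sqrt{2\ell}$, take $v=0$. Otherwise take $v=\sqrt{2\ell}-t$. Then $\ell-v^2/2\ge vt$, so $\Lambda/\delta\ge e^{v(t-Z)}$ and

$$\mathrm E_v\frac1{1+\Lambda/\delta}\le\mathrm P(Z>t-1)+e^{-v}\le\frac1\ell+e^{-v}.$$

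Since $v^2\le2\ell$ and $v^2e^{-v}<1$, it follows that $F\ge\Delta v^2-8$.

If $\delta=0$, the hypothesis holds for every positive $\delta$, and therefore $F=\infty$. □

**Proof of Theorem 2**

For the lower bounds, apply Theorem 3 with $q=\bar q$ and $\lambda_n=4\sigma^2K/(nM^2)$. By (A2), this sequence satisfies (A3), as does every asymptotically equivalent sequence. Moreover $\mathcal B_n\subset\mathcal W$. This excludes $\delta<0$, gives $\Psi(0)=\infty$ and proves the lower estimate.

Theorem 5 with $T_n\to\infty$ provides a $0$-efficient sequence. For small $\delta>0$, take $T=2\Delta_{\bar q}\ell+C_1\sqrt\ell$ with $C_1$ sufficiently large. Since $\Delta_q\le\Delta_{\bar q}$ for all $q\in\mathcal Q$, Theorem 5 shows that $\widehat f_T$ is $\delta$-efficient.

On $\mathcal W$, uniform spline approximation gives $b_f=O(k^{1-2\bar q})$. Thus $b_f$ and $Kb_f^2$ tend to zero uniformly. Theorem 4 then yields

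$$\Psi(\delta)\le T+C\sqrt T\le2\Delta_{\bar q}\,\ell+C'\sqrt\ell ,$$

with $C'$ depending only on $\mathcal Q$. □
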